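# Fixed-time synchronization of quaternion-valued memristive neural networks with mixed delays by one memory variable, with worst-case optimal settling times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-time synchronization of quaternion-valued memristive neural networks with bilateral coefficients, mixed delays bounded by $\tau$, and continuous activations of at most linear growth. The two networks switch independently. A one-term discontinuous controller with one real memory variable and no delayed measurement synchronizes them by time $\tau+\varepsilon$, for any preassigned $\varepsilon>0$. The time is $\varepsilon$ if the memory is initialized with a bound on the initial functions. It is $2\tau+\varepsilon$ if the memory is a first-order linear filter and the delay is Lipschitz with derivative at most $\delta<1$.

We prove matching lower bounds when the only delay is a positive discrete delay of this kind and the delayed coupling is unbounded in every direction. Consider a constant delay $\tau$ and locally bounded, forward complete controllers that permit the synchronized motion. The infimal settling time is then exactly $\tau$ without access to the initial functions, and exactly $2\tau$ for finite-dimensional dynamic controllers. No memoryless controller achieves a fixed time.

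## 1. Introduction

A quaternion-valued neuron processes four real signals as one algebraic object. Quaternions do not commute, so a connection can multiply its input on the left, on the right, or on both sides. If the connections are memristive, the weights also switch with the state. A drive network and a controlled response network are synchronized in fixed time if their states agree after a time that does not depend on the initial data [2].

Zhang, Yang, Kou and Liu [1] consider this problem with discrete and distributed delays and Lipschitz activations. They formulate the bilateral model, but their Theorems 3.1 and 3.2 concern left coefficients only. Their controllers feed back the delayed error and its integral, so the delay must be known and a whole segment of the trajectory must be stored. Their proof also gives both networks the same memristive weights. Example 1 below shows that their Theorem 3.1 fails when this identification is not made. Weight mismatch is a known issue for memristive networks, and is treated by discontinuous control in [3].

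Fixed-time criteria for delayed quaternion-valued memristive networks also appear in [4]. Preassigned settling times have been obtained for several related models [5, 6, 7]. The delayed coupling is usually handled either by delayed feedback or by assuming bounded activations.

Closest to our aim is the work of Liu [8], whose delay-free controllers allow unbounded activations and give a finite time that depends on the initial data. Remark 3 of [8] suggests that an added superlinear term makes this time uniform. Finite- and fixed-time stability of delay equations is examined in [9, 10], and unknown input and measurement delays are treated in [11]. We know of no earlier determination of the best uniform settling time under a state delay when delayed measurements are unavailable.

The contributions are as follows.

- Theorem 3.1 covers bilateral coefficients, independent switching, continuous activations of linear growth, and an unknown measurable delay with a known bound. The controller stores one real number. The settling time is arbitrarily small if this number initially bounds the initial functions, and is at most $\tau+\varepsilon$ otherwise.
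- Theorem 3.2 gives lower bounds for whole classes of controllers. It applies to every network satisfying (A1)–(A3) below. These require a positive regular discrete delay, no distributed delay, and a delayed coupling that is unbounded in every direction. For these networks no locally bounded memoryless feedback, superlinear or otherwise, gives a fixed time.
- For the same networks the bounds match, including for time-varying delays. For a constant delay $\tau$ and admissible controllers (Definition 2.3), the result is the following.

| Controller | Infimal settling time |
|---|---|
| with access to the initial functions | $0$ |
| using measurements on $[0,t]$ only | $\tau$ |
| finite-dimensional dynamic, of any order $\ge1$ | $2\tau$ |
| memoryless | $\infty$ |

Several ingredients are borrowed. Our filter is a normalizing signal of the kind used in robust adaptive control [12]. Dynamic gains dominate state delays in [13], and gains depending on the initial state produce fixed times in [14]. Lemma 2.3 is a version of the chattering lemma of optimal control [15].

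Section 2 presents the model and the lemmas. Section 3 proves the upper and lower bounds. Section 4 gives two examples, and Section 5 concludes.

**Notations.** $\mathbb H$ denotes the quaternions. On $\mathbb H^n$ we use $\|z\|=\max_p|z_p|$ and $\langle \xi,z\rangle=\sum_p\operatorname{Re}(\bar\xi_pz_p)$. Product spaces carry the maximum norm. $\Gamma^\eta$ is the closed $\eta$-neighbourhood of $\Gamma$. A set-valued map is called *regular* if it is upper semicontinuous with nonempty compact convex values. Such a map is bounded on compact sets.

## 2. Model Formulation and Preliminaries

### 2.1. Quaternion algebra

For $z=z_{(0)}+z_{(1)}i+z_{(2)}j+z_{(3)}k$, where $i^2=j^2=k^2=ijk=-1$, the modulus $|z|$ is the Euclidean norm. It is multiplicative, so the real-linear map $v\mapsto avb$ has norm $|a||b|$. For this reason we use the modulus rather than the one-norm of [1].

Put $\operatorname{Sgn}(z)=\{z/|z|\}$ for $z\ne0$, and $\operatorname{Sgn}(0)=\{v:|v|\le1\}$. This map is regular.

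### 2.2. Networks with bilateral coefficients

For $p=1,\dots,n$, the drive system is

$$
\begin{aligned}
\dot x_p(t)={}&-d_px_p(t)+\sum_{q}A_{pq}(x_p(t))f_q(x_q(t))+\sum_qB_{pq}(x_p(t))g_q(x_q(t-\tau(t)))\\
&+\sum_qC_{pq}(x_p(t))\int_{t-\pi}^th_q(x_q(s))\,ds+I_p .
\end{aligned}\tag{2.1}
$$

Here $d_p>0$, $I_p\in\mathbb H$, and $A_{pq}(z)v=\grave a_{pq}(z)\,v\,\acute a_{pq}(z)$. The operator $A_{pq}(z)$ has a constant value $\hat A_{pq}$ for $|z|\le r_p$ and a constant value $\check A_{pq}$ for $|z|>r_p$. The larger of their norms is $a^+_{pq}$. The same conventions apply to $B_{pq}$ and $C_{pq}$. The unilateral model of [1] has all right coefficients equal to $1$.

The delay $\tau(\cdot)$ is measurable, with $0\le\tau(t)\le\tau$. As in [1], $\pi\in[0,\tau]$ denotes the distributed delay.

The response system is (2.1) with $y$ in place of $x$ and a control $u_p(t)$ added. The initial functions of $x$ and $y$ are $\phi,\psi\in C([-\tau,0];\mathbb H^n)$, and the error is $e=y-x$.

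Solutions are absolutely continuous for $t\ge0$ and are understood in the sense of differential inclusions [16]. On a threshold, each operator may be any convex combination of its two values. These combinations are chosen independently in the two systems.

The earliest time that the network reads at time $t$ is
$$\theta(t)=t-\max\{\tau(t),\pi\}.$$
With $\sup\emptyset=0$, define
$$t_1=\sup\{t\ge0:\theta(t)<0\},\qquad t_2=\sup\{t\ge0:\theta(t)<t_1\}.\tag{2.2}$$
Then $t_1\le\tau$ and $t_2\le2\tau$, with equalities when $\tau(t)\equiv\tau$.

Let $O=\{z\in\mathbb H^n:|z_p|>r_p\text{ for all }p\}$. This set is open and connected. Put
$$F_p(z)=-d_pz_p+\sum_q\check A_{pq}f_q(z_q)+I_p,\qquad G_p(z)=\sum_q\check B_{pq}g_q(z_q).$$
If $\pi=0$, then while $y(t)\in O$ the response system is
$$\dot y(t)=F(y(t))+G(y(\theta(t)))+u(t).\tag{2.3}$$
The same equation with $u=0$ holds for $x$ while $x(t)\in O$.

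### 2.3. Assumptions, definitions and lemmas

**Assumption (A1).** The activations are continuous, and
$$|f_q(z)|\le\upsilon_q(1+|z|),\quad |g_q(z)|\le\varrho_q(1+|z|),\quad |h_q(z)|\le\iota_q(1+|z|).$$

The Lipschitz assumption of [1] implies (A1). Set
$$L_0=\max_p\Big(d_p+|I_p|+\sum_qa^+_{pq}\upsilon_q\Big),\quad L_1=\max_p\sum_qb^+_{pq}\varrho_q,\quad L_2=\max_p\sum_qc^+_{pq}\iota_q,$$
and $L=L_0+L_1+\pi L_2$.

**Assumption (A2).** The delay $\tau(\cdot)$ is Lipschitz, and $\dot\tau\le\delta$ almost everywhere for some $\delta\in[0,1)$.

Under (A2), $\theta$ is Lipschitz and $\theta(t)-\theta(s)\ge(1-\delta)(t-s)$ for $t\ge s$.

**Assumption (A3).** We have $\pi=0$, $\tau(t)>0$ for all $t\ge0$, and $\sup_z\langle\xi,G(z)\rangle=\infty$ for every $\xi\ne0$.

The last condition holds, for example, if $(\check B_{pq})$ is invertible on $\mathbb H^n$ and each $g_q$ is onto. Linear and leaky rectified activations are of this type. Assumption (A3) is used only for the lower bounds.

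**Definition 2.1.** A controller *synchronizes the networks in fixed time* $T\ge0$ if, for all $\phi$ and $\psi$, every closed-loop solution satisfies $e(t)=0$ for $t\ge T$.

**Definition 2.2.** A *history-free controller* has the form
$$u(t)\in U\big(t,x|_{[0,t]},y|_{[0,t]}\big).$$
For each fixed pair of continuous paths, these sets must be uniformly bounded on bounded time intervals.

A *controller of order* $\ell$ has the form
$$(u(t),\dot z(t))\in U(t,x(t),y(t),z(t)),\qquad z(t)\in\mathbb R^\ell,$$
where $U$ is regular and $z(0)$ is a function of $(x(0),y(0))$. It is *memoryless* if $\ell=0$.

The second form includes the Filippov regularization of any locally bounded measurable law. Both kinds of controller may be designed with full knowledge of the network and of $\tau(\cdot)$.

**Definition 2.3.** A controller is *admissible* if the following hold for every drive solution $x$ on $[0,\infty)$.

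1. For every $\psi$, every solution of the controlled response system on $[0,b]$, $b\ge0$, or on $[0,b)$ extends to $[0,\infty)$.
2. If $\psi=\phi$, then $y=x$ is a solution, together with a suitable $z$ when $z$ is present.

**Lemma 2.1.** Let $J$ be a compact interval and $0\le\rho\in L^\infty(J)$. Give
$$\mathcal W=\{w\in L^\infty(J;\mathbb H^n):\|w(t)\|\le\rho(t)\text{ a.e.}\}$$
the weak-\* topology. Let $w\mapsto Y[w]$ map $\mathcal W$ continuously into a space of continuous paths with the uniform norm. Let $\Phi(t,Y)$ be measurable in $t$ and regular in $Y$. Suppose that $\Phi(t,Y[w])$ lies in the ball of radius $\rho(t)$ for all $w\in\mathcal W$. Then some $w\in\mathcal W$ satisfies $w(t)\in\Phi(t,Y[w])$ almost everywhere.

**Proof.** The set $\mathcal W$ is convex, compact and metrizable. Assign to $w$ the nonempty convex set of measurable selections of $\Phi(\cdot,Y[w])$.

Suppose that $w_k\to w$, $v_k\to v$ and $v_k(t)\in\Phi(t,Y[w_k])$. By Mazur's lemma, suitable convex combinations of the tails of $(v_k)$ converge to $v$ almost everywhere. Regularity gives $v(t)\in\Phi(t,Y[w])$, so the assignment has a closed graph.

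The Kakutani–Fan–Glicksberg theorem [17] states that a map with closed graph and nonempty convex values, from a nonempty compact convex subset of a Hausdorff locally convex space to itself, has a fixed point. This proves the lemma. $\square$

**Lemma 2.2.** Let $\Phi(t,Y)$ be measurable in $t$, regular in $Y$, and dependent only on $Y|_{[-\tau,t]}$. Suppose that on each bounded time interval its elements are bounded by $C(1+\max_{s\le t}\|Y(s)\|)$. Then every continuous path on $[-\tau,a]$, $a\ge0$, extends to a solution of $\dot Y\in\Phi(t,Y)$ on $[a,\infty)$, and every local solution extends globally.

**Proof.** Let $M$ bound the given path. Apply Lemma 2.1 on $[a,a+1]$ with
$$Y[w](t)=Y(a)+\int_a^tw,\qquad \rho(t)=C(1+M)\mathrm e^{C(t-a)},$$
and repeat on successive intervals. By Gronwall's inequality, a solution on a bounded half-open interval is bounded and Lipschitz. It therefore extends to the endpoint, and then globally. $\square$

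**Lemma 2.3.** Assume (A1) and (A3). Let $P\in O$, $J=[a,b]$ and $\rho,\eta>0$. There are a compact set $\Gamma\subset O$, a number $M$, and a map $S$ from $\{v\in L^\infty(J;\mathbb H^n):\|v\|_\infty\le\rho\}$ to the $M$-Lipschitz paths $J\to\Gamma$ such that
$$S[v](a)=S[v](b)=P,\qquad\max_{t\in J}\Big\|\int_a^t\big(G(S[v](s))-v(s)\big)ds\Big\|\le\eta .$$
The map $S$ is continuous from the weak-\* topology to the uniform norm.

**Proof.** Given $z$, replace every coordinate with $|z_q|\le r_q$ by $r_q+1$. This moves $z$ into $O$ and changes $G(z)$ by a uniformly bounded amount. By (A3), no half-space contains $G(O)$. Hence the convex hull of $G(O)$ is $\mathbb H^n$.

Enclose the ball of radius $\rho$ in a simplex, and write each vertex as a convex combination of points of $G(O)$. This gives $P_1,\dots,P_K\in O$ and affine functions $\alpha_\nu$, nonnegative on the ball, with
$$\sum_\nu\alpha_\nu(\xi)=1,\qquad\sum_\nu\alpha_\nu(\xi)G(P_\nu)=\xi.$$
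Let $\Gamma\subset O$ be a closed polygon from $P$ through $P_1,\dots,P_K$. Put $C=\rho+\max_\Gamma\|G\|$.

Divide $J$ into equal cells of length $\Delta$, and fix $\mu\in(0,1)$. On a cell where $v$ has mean $\xi$, let $S[v]$ go once around $\Gamma$. It moves at a fixed speed for total time $\mu\Delta$, and waits at $P_\nu$ for time $(1-\mu)\Delta\alpha_\nu(\xi)$.

The integral of $G(S[v])-v$ has norm at most $C\mu\Delta$ over a full cell, and at most $C\Delta$ over part of a cell. Choose $\mu$ and $\Delta$ with $C(\mu(b-a)+\Delta)\le\eta$. The speed does not depend on $v$, and the waiting times depend continuously on finitely many means of $v$. This gives the remaining assertions. $\square$

The next lemma is the main tool for the lower bounds. It says that the initial function can steer the network against any locally bounded feedback over any number of delay intervals.

Under (A2) and (A3), $\theta$ is an increasing bi-Lipschitz map of $[0,\infty)$ onto $[\theta(0),\infty)$. Put $t_{-1}=\theta(0)$, $t_0=0$ and $t_j=\theta^{-1}(t_{j-1})$, in agreement with (2.2). Then $t_j-t_{j-1}=\tau(t_j)\in(0,\tau]$. Also $t_j\to\infty$, since a finite limit would be a zero of $\tau(\cdot)$. With $J_j=[t_{j-1},t_j]$, we have $\theta(J_j)=J_{j-1}$ for $j\ge1$.

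**Lemma 2.4.** Assume (A1)–(A3). Let $W$ be regular on $[0,\infty)\times\mathbb H^n$, let $P\in O$, and let $N\ge1$. There is a continuous path $y:[-\tau,t_N]\to O$ that solves
$$\dot y(t)\in W(t,y(t))+G(y(\theta(t)))\quad\text{on }[0,t_N]$$
and satisfies $\|y(t)-P\|\le1$ on $J_N$.

**Proof.** *Step 1: constants, chosen backward in time.* Put $\Gamma_N=\{P\}$ and $M_N=0$. Choose $\eta_N\in(0,1]$ with $\Gamma_N^{\eta_N}\subset O$.

Suppose that $\Gamma_j,M_j,\eta_j$ have been chosen for some $j\ge1$. Let $\omega_j>0$ bound $W$ on $J_j\times\Gamma_j^{\eta_j}$. Apply Lemma 2.3 on $J_j$, with radius $M_j+\omega_j$ and tolerance $\eta_j/3$. Call the resulting map $S_j$ and the compact set $\Gamma_{j-1}$. Let $M_{j-1}$ be the resulting Lipschitz constant divided by $1-\delta$. Choose $\eta_{j-1}\in(0,\eta_j/3]$ such that $\Gamma_{j-1}^{\eta_{j-1}}\subset O$ and
$$\|G(z')-G(z)\|\le\frac{\eta_j}{3\tau}\quad\text{whenever }z\in\Gamma_{j-1},\ \|z'-z\|\le\eta_{j-1}.\tag{2.4}$$

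*Step 2: a path for each possible feedback signal.* Let $\mathcal W$ consist of the measurable $w$ on $[0,t_N]$ with $\|w\|\le\omega_j$ almost everywhere on $J_j$. For $w\in\mathcal W$, put $\gamma=P$ on $J_N$, and define successively
$$\gamma(\theta(t))=S_j\big[(\dot\gamma-w)|_{J_j}\big](t),\qquad t\in J_j,\quad j=N,\dots,1.$$
By downward induction, $\gamma$ is $M_j$-Lipschitz on $J_j$ with values in $\Gamma_j$. Thus each $S_j$ is applied within its domain. Also $\gamma(t_j)=P$ for $-1\le j\le N$, so $\gamma$ is continuous.

Put $y=P$ on $[-\tau,t_{-1}]$ and $y=\gamma$ on $J_0$. Define $y$ on $J_1,\dots,J_N$ in turn by
$$y(t)=P+\int_0^t\big(w(s)+G(y(\theta(s)))\big)ds.\tag{2.5}$$

We claim that $\|y-\gamma\|\le\eta_j$ on $J_j$. This is clear for $j=0$. For $j\ge1$ and $t\in J_j$,
$$
\begin{aligned}
y(t)-\gamma(t)={}&(y-\gamma)(t_{j-1})+\int_{t_{j-1}}^t\big(G(y(\theta(s)))-G(\gamma(\theta(s)))\big)ds\\
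&+\int_{t_{j-1}}^t\big(G(\gamma(\theta(s)))-(\dot\gamma(s)-w(s))\big)ds .
\end{aligned}
$$
The three terms have norm at most $\eta_j/3$ each, by the induction hypothesis, (2.4) and Lemma 2.3, respectively. The claim follows. In particular, $y(J_j)\subset\Gamma_j^{\eta_j}\subset O$, and $W(t,y(t))$ is bounded by $\omega_j$ on $J_j$.

*Step 3: a fixed point.* Let $w_k\to w$ weak-\*. If the corresponding paths $\gamma_k$ converge uniformly to $\gamma$ on $J_j$, their common Lipschitz bound gives $\dot\gamma_k\to\dot\gamma$ weak-\* there. Continuity of $S_j$ then gives uniform convergence on $J_{j-1}$.

Starting from $J_N$, we find that the initial functions converge uniformly. By (2.5), applied on successive intervals, so do the paths $y_k$. Lemma 2.1 now supplies $w\in\mathcal W$ with $w(t)\in W(t,y(t))$ almost everywhere. The corresponding $y$ has all the stated properties. $\square$

The last lemma is standard; compare [16, §8].

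**Lemma 2.5.** Let $\Phi$ be regular on $[a,a']\times\mathbb R^d$. Suppose that every solution of $\dot Y\in\Phi(t,Y)$ with $Y(a)=Y_0$ is bounded on its interval of definition. Then there are $\eta_0,C_0>0$ such that every solution starting at a time in $[a,a+\eta_0]$, within distance $\eta_0$ of $Y_0$, is bounded by $C_0$.

**Proof.** Otherwise there are solutions whose starting data tend to $(a,Y_0)$ and whose suprema tend to infinity. When stopped on first reaching a fixed large norm, they have a common Lipschitz constant. Apply the Arzelà–Ascoli theorem, the closure argument in Lemma 2.1, and a diagonal argument over these norms. The limit is an unbounded solution from $(a,Y_0)$, a contradiction. $\square$

## 3. Main results

Define
$$V(t)=2+2\|x(t)\|+\|e(t)\|,\qquad t\ge-\tau.$$
The controller is
$$u_p(t)\in-\kappa\,m(t)\operatorname{Sgn}(e_p(t)).\tag{3.1}$$
Fix $m_0\ge0$ and a forgetting rate $\lambda\ge0$. The real memory variable $m$ is either the peak detector
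$$m(t)=\max\Big\{\mathrm e^{-\lambda t}m_0,\ \max_{0\le s\le t}\mathrm e^{-\lambda(t-s)}V(s)\Big\}\tag{3.2}$$
or the linear filter
$$\dot m=-\lambda m+V,\qquad m(0)=m_0.\tag{3.3}$$
In both cases, the present value of $m$ and the subsequent measurements determine its future. Neither rule uses $\tau(\cdot)$.

**Theorem 3.1.** Assume (A1), and let $\varepsilon>0$. Controller (3.1), with either memory, is admissible. It has the following properties.

**(a)** With the peak detector (3.2), any $m_0\ge0$, and
$$\kappa\ge \mathrm e^{\lambda(\tau+\varepsilon)}\Big(L+\frac1\varepsilon\Big),\tag{3.4}$$
it synchronizes the networks in fixed time $t_1+\varepsilon\le\tau+\varepsilon$.

**(b)** If, in (a), the detector is initialized with $m_0\ge\max_{[-\tau,0]}V$, then each $|e_p|$ is nonincreasing on $[0,\infty)$, and $e(t)=0$ for $t\ge\varepsilon$.

**(c)** If (A2) also holds, then with the filter (3.3), any $m_0\ge0$, and
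$$\kappa\ge\frac{2\,\mathrm e^{\lambda(2\tau+\varepsilon)}}{1-\delta}\Big(L+\frac1\varepsilon\Big)\Big(L+\frac2\varepsilon\Big),\tag{3.5}$$
it synchronizes the networks in fixed time $t_2+\varepsilon\le2\tau+\varepsilon$.

**Proof.** Each memory is a nonnegative continuous functional of the paths on $[0,t]$, with linear growth on bounded time intervals. Lemma 2.2 therefore applies to the drive system and to the controlled response system. Since $0\in\operatorname{Sgn}(0)$, the path $y=x$ is a solution when $\psi=\phi$. This proves admissibility.

*Step 1: differential inequalities.* Put
$$R(t)=L_0V(t)+L_1V(t-\tau(t))+L_2\int_{t-\pi}^tV(s)\,ds.$$
We have $1+\|x\|\le V/2$ and $(1+\|x\|)+(1+\|y\|)\le V$. For any choices of the weights in the two systems, (A1) therefore gives
$$|\dot x_p|\le R/2,\qquad|\dot x_p|+|\dot y_p-u_p|\le R.$$
Almost everywhere on $\{e_p\ne0\}$, it follows that
$$\frac d{dt}|e_p|=\frac{\operatorname{Re}(\bar e_p\dot e_p)}{|e_p|}\le R-\kappa m.\tag{3.6}$$
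The derivative of $|e_p|$ vanishes almost everywhere on $\{e_p=0\}$. Hence
$$\dot V\le2R\quad\text{almost everywhere on }[0,\infty).\tag{3.7}$$

*Step 2: a settling criterion.* Suppose that $t_*\ge\max\{0,s_0\}$, that $\theta(t)\ge s_0$ for $t>t_*$, and that
$$V(s)\le\Lambda\,\mathrm e^{\lambda(t-s)}m(t)\qquad(s_0\le s\le t,\ t\ge0).\tag{3.8}$$
We show that $e(t)=0$ for $t\ge t_*+\sigma$ whenever $\sigma>0$ and
$$\kappa\ge\Lambda\,\mathrm e^{\lambda(\tau+\sigma)}(L+1/\sigma).\tag{3.9}$$

For $t>t_*$, (3.8) gives $R(t)\le L\Lambda\mathrm e^{\lambda\tau}m(t)$. By (3.6) and (3.9),
$$\frac d{dt}|e_p|\le-\frac{\Lambda\mathrm e^{\lambda\sigma}}\sigma\, m(t)\quad\text{a.e. on }\{t>t_*:e_p(t)\ne0\}.$$
Thus $|e_p|$ is nonincreasing after $t_*$. On $[t_*,t_*+\sigma]$ the right side is at most $-V(t_*)/\sigma$, by (3.8) with $s=t_*$. Since $|e_p(t_*)|\le V(t_*)$, the error reaches zero by time $t_*+\sigma$ and remains there.

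*Step 3: the peak detector.* For (a), inequality (3.8) holds with $s_0=0$ and $\Lambda=1$. Take $t_*=t_1$ and $\sigma=\varepsilon$.

For (b), we also have $V(s)\le m_0\le\mathrm e^{\lambda(t-s)}m(t)$ when $-\tau\le s\le0\le t$. So we may take $s_0=-\tau$ and $t_*=0$.

*Step 4: the filter.* Put $\eta=(1-\delta)\varepsilon/2$, and let $s\ge t_1+\eta$. Integrate (3.7) from $r$ to $s$, and average over $r\in[s-\eta,s]$. This gives
$$V(s)\le\frac1\eta\int_{s-\eta}^sV+2\int_{s-\eta}^sR.$$
The map $r\mapsto r-\tau(r)$ has derivative at least $1-\delta$. A change of variables in the discrete-delay term and Fubini's theorem in the distributed term yield
$$\int_{s-\eta}^sR\le\frac L{1-\delta}\int_{\theta(s-\eta)}^sV.$$
Consequently
$$V(s)\le\frac{2(L+1/\varepsilon)}{1-\delta}\int_{\theta(s-\eta)}^sV.$$

Here $\theta(s-\eta)\ge\max\{0,s-\eta-\tau\}$, and $m(t)\ge\int_0^t\mathrm e^{-\lambda(t-r)}V(r)\,dr$. Thus (3.8) holds with
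$$s_0=t_1+\eta,\qquad\Lambda=\frac{2(L+1/\varepsilon)}{1-\delta}\,\mathrm e^{\lambda(\tau+\varepsilon/2)}.$$
Take $t_*=t_2+\varepsilon/2$ and $\sigma=\varepsilon/2$. For $t\ge t_*$, (A2) gives $\theta(t)\ge\theta(t_2)+\eta\ge s_0$. Condition (3.9) is now exactly (3.5), which proves (c). $\square$

**Remark 3.1.** Part (b) is the direct counterpart of Theorems 3.1 and 3.2 of [1], whose controllers also read the initial error function. It gives an arbitrary preassigned time for the bilateral model. Parts (a) and (c) need no information about the initial functions. Unlike the controllers of [1], (3.1) uses the size of the present drive state, and its gain stays positive as $e\to0$. This is how it absorbs the mismatch between the weights.

We next show that the waiting times $t_1$ and $t_2$, and the memory itself, are unavoidable.

**Theorem 3.2.** Assume (A1)–(A3).

**(a)** If an admissible history-free controller synchronizes the networks in fixed time $T$, then $T\ge t_1$.

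**(b)** If an admissible controller of any finite order synchronizes them in fixed time $T$, then $T\ge t_2$.

**(c)** Fix any memoryless controller, any drive solution on $[0,\infty)$, and any $\bar t,C>0$. For some initial function $\psi$ there is a response solution on $[0,\bar t]$ with $\|e(\bar t)\|>C$. In particular, no memoryless controller synchronizes the networks in fixed time.

**Proof.** *Part (c).* Choose $N\ge1$ with $\bar t\in J_N$, and $P\in O$ with $\|P-x(\bar t)\|>C+1$. Apply Lemma 2.4 with
$$W(t,y)=F(y)+U(t,x(t),y).$$
The resulting path stays in $O$, so it is a response solution by (2.3). It satisfies $\|e(\bar t)\|>C$.

For the other two parts, apply Lemma 2.4 with $W=\{F\}$ and $N=2$, and then Lemma 2.2. We obtain a global drive solution $x$ that stays in $O$ up to time $t_2$. Let $\phi$ be its initial function. On any subinterval of $[0,t_2]$ where $y=x$, subtraction in (2.3) gives
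$$G(y(\theta(t)))=G(x(\theta(t)))-u(t)\quad\text{almost everywhere.}\tag{3.10}$$

*Part (a).* Suppose that $T<t_1$, and choose $T<a<b<t_1$. Given $v\in\mathbb H^n$, take a continuous $\psi$ that equals $\phi$ on $[-\tau,\theta(a)]\cup\{0\}$ and has $\psi(\theta(b))=v$.

By admissibility, $y=x$ is a solution on $[0,a]$ for this initial function, and it extends globally. The extension equals $x$ after $T$, and hence on all of $[0,\infty)$. The controller therefore sees the same paths for every $v$. So $u$ is bounded on $[0,t_1]$ independently of $v$.

By (3.10) and continuity, $G(v)$ is bounded independently of $v$. This contradicts (A3).

*Part (b).* We shall make the response perform an excursion so brief that the controller state barely changes. When the excursion returns through the delay, the control will be too small to cancel it.

Suppose that $T<t_2$. Choose $a\in(0,t_1)$ with $a':=\theta^{-1}(a)>T$. Then $t_1<a'<t_2$. Let $(y,z)=(x,z^0)$ be a solution for $\psi=\phi$, and put $Y_0=(x(a),z^0(a))$.

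*Step 1: bounds fixed before the excursion.* In the closed-loop inclusion for $(y,z)$ on $[a,a']$, replace $y(\theta(t))$ by $x(\theta(t))$. The result is an ordinary differential inclusion
$$(\dot y,\dot z)\in\Phi(t,y,z)\tag{3.11}$$
with regular right side.

Since $\theta(t)\le a$ on $[a,a']$, any solution of (3.11) from $(a,Y_0)$ continues $(x,z^0)|_{[0,a]}$ as a closed-loop solution for $\psi=\phi$. By admissibility it is bounded. Let $\eta_0$ and $C_0$ be given by Lemma 2.5.

Let $\omega_1$ bound $U(t,x(t),x(t),z)$ for $0\le t\le t_2$ and $\|z\|\le C_0+1$. Since $G$ is unbounded on $O$, there is $v\in O$ with
$$\|G(v)\|>\omega_1+1+\max_{[0,t_1]}\|G(x(\cdot))\|.\tag{3.12}$$

*Step 2: the excursion.* Let $\Gamma\subset O$ be a closed polygon from $x(a)$ through $v$. Choose $\eta\in(0,\eta_0]$ such that $\Gamma^\eta\subset O$ and $\|G-G(v)\|\le1$ on $\{v\}^\eta$. Let $\omega$ bound $\|F(y)+u\|$ and $\|\zeta\|$ whenever
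$$(u,\zeta)\in U(t,x(t),y,z),\quad 0\le t\le t_1,\quad y\in\Gamma^\eta,\quad\|z-z^0(a)\|\le\eta.$$
Choose $b\in(a,t_1)$ so close to $a$ that, with $b'=\theta^{-1}(b)<t_2$,
$$b-a\le\eta_0,\qquad\omega(b-a)<\eta/2,\qquad\omega_1(b'-a')<1.$$

Let $\gamma:[a,b]\to\Gamma$ be Lipschitz, with $\gamma(a)=\gamma(b)=x(a)$ and $\gamma(s_*)=v$ for some $s_*\in[a,b]$. Apply Lemma 2.3 to $\dot\gamma$ with tolerance $\eta/4$. Put $\psi(\theta(t))=S[\dot\gamma](t)$ for $t\in[a,b]$, and $\psi=\phi$ elsewhere. Linear interpolation on two sufficiently short end pieces of $[\theta(a),\theta(b)]$ makes $\psi$ continuous while preserving
$$\max_{t\in[a,b]}\Big\|\int_a^t\big(G(\psi(\theta(s)))-\dot\gamma(s)\big)ds\Big\|<\eta/2.\tag{3.13}$$

The pair $(x,z^0)$ is still a solution on $[0,a]$ for this $\psi$. Extend it to a global solution $(y,z)$. For $t\in[a,b]$, as long as
$$\|y(t)-\gamma(t)\|\le\eta,\qquad\|z(t)-z^0(a)\|\le\eta,\tag{3.14}$$
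equation (2.3), estimate (3.13) and the choice of $b$ make both inequalities strict. Hence (3.14) holds throughout $[a,b]$. In particular,
$$\|(y(b),z(b))-Y_0\|\le\eta_0,\qquad\|G(y(s_*))-G(v)\|\le1.\tag{3.15}$$

*Step 3: the return of the excursion.* For $t\in[b,a']$ we have $\theta(t)\in[\theta(b),a]$, where $y$ and $x$ agree. Thus $(y,z)$ solves (3.11) on $[b,a']$. By (3.15) and Step 1, $\|z(a')\|\le C_0$.

On $[a',b']$ we have $y=x$, because $a'>T$. Since $\omega_1(b'-a')<1$, it follows that $\|z\|\le C_0+1$ and $\|u\|\le\omega_1$ on this interval. Equation (3.10) and continuity at $t=\theta^{-1}(s_*)$ give
$$\|G(y(s_*))\|\le\omega_1+\max_{[0,t_1]}\|G(x(\cdot))\|.$$
This contradicts (3.12) and (3.15). $\square$

**Corollary 3.1.** Assume (A1)–(A3). Among admissible controllers, the infimum of the fixed settling times is $t_1$ for history-free controllers, $t_2$ for controllers of each order $\ell\ge1$, and $\infty$ for memoryless controllers.

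**Proof.** With $m_0=0$, the controller (3.1)–(3.2) is history-free. The controller (3.1), (3.3) has order one, and constant coordinates can be added to raise its order. Let $\varepsilon\to0$ in Theorem 3.1, and apply Theorem 3.2. $\square$

**Remark 3.2.** Networks with constant delay that satisfy (A3) belong to the class covered by Theorem 3.1. Hence the constants $\tau$ and $2\tau$ are worst-case optimal for the mixed-delay model.

Some unboundedness is needed in Theorem 3.2. If all $g_q$ and $h_q$ are bounded, then $R$ in (3.6) can be replaced by $L'V(t)$ for a constant $L'$. The familiar memoryless design
$$u_p\in-(L'V+1+|e_p|^2)\operatorname{Sgn}(e_p)$$
then gives $\frac d{dt}|e_p|\le-1-|e_p|^2$ while $e_p\ne0$, and hence a fixed time.

## 4. Examples

Both examples are analytic. The first shows why independent switching must be taken into account. The second evaluates the bounds.

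**Example 1.** Take $n=1$, $d_1=r_1=1$, $f(z)=z$, and zero delayed weights. Let $\hat Av=0$, $\check Av=2v$ and $I=1-\sigma$, with $0<\sigma<1$.

Fix any gains allowed by Theorem 3.1 of [1]. Its conditions do not involve $I$. For a constant real error $e>0$, the controller of that theorem equals $-Q(e)$, where
$$Q(e)=-(\lambda_1+\lambda_4+\pi\lambda_5)e+\lambda_2e^\alpha+\lambda_3e^\beta,$$
with $\lambda_2,\lambda_3>0$ and $0<\alpha<1<\beta$. Choose $\sigma$ so small that $Q(\sigma)<1$.

The constant $x=1-\sigma$ solves the drive system. For $e>\sigma$, the constant $y=1-\sigma+e$ solves the response system exactly when
$$e+2-2\sigma=Q(e).$$
The left side is larger at $e=\sigma$, and the right side is larger for large $e$. So there is a root $e>\sigma$. It gives a classical solution with constant nonzero error, although the hypotheses of that theorem hold. Theorem 3.1 above does synchronize this network.

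**Example 2.** Take $n=2$, $d_p=r_p=1$, $I_p=0$ and $\pi=0$. Use the delay $\tau(t)=0.4+0.3\sin t$ from [1]. Let $f_q=g_q$ apply $s\mapsto\max\{s,s/10\}$ to each real component. The nonzero weights, with $q\ne p$, are
$$\hat A_{pp}v=ivj,\quad\check A_{pp}v=kvi,\quad\hat B_{pq}v=\tfrac12\,jvk,\quad\check B_{pq}v=\tfrac12(1+i)v(1+j).$$

The map $G$ is onto, so (A1)–(A3) hold with $L=3$, $\tau=0.7$ and $\delta=0.3$. The equations $t_1-\tau(t_1)=0$ and $t_2-\tau(t_2)=t_1$ give $t_1\approx0.559$ and $t_2\approx1.243$.

Take $\lambda=1$ and $\varepsilon=0.1$. The peak detector with $\kappa=29$ synchronizes the networks by time $0.66$, or by time $0.1$ under the initialization of Theorem 3.1(b). The filter with $\kappa=3830$ does so by time $1.35$.

No admissible history-free controller can guarantee time $0.55$, and no admissible finite-order controller can guarantee time $1.24$. No memoryless controller can guarantee any finite time.

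## 5. Conclusions

One real memory variable suffices for fixed-time synchronization of bilateral quaternion-valued memristive networks with bounded mixed delays and continuous activations of linear growth. Under (A1)–(A3), memory is also necessary. The infimal settling times are then $t_1$ for admissible history-free controllers and $t_2$ for admissible finite-dimensional dynamic controllers.

The lower bounds do not determine the optimal time for an individual network with a distributed delay, or for one whose delayed coupling is unbounded in only some directions. We also make no claim that the gains (3.4) and (3.5) are minimal.
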